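# On mixing properties of Markov chains generated by multivariate Archimedean copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $d$-dimensional Archimedean copula $C$ generates a stationary Markov chain of order $d-1$. We characterize the mixing properties of this chain in terms of the radial measure of $C$, for all $d\ge 2$ and without smoothness assumptions. Suppose that $C$ has degenerate discrete component or full support. Then the chain is mixing in the sense of ergodic theory. It is strongly mixing exactly when the radial measure satisfies Cramér's condition, and absolutely regular exactly when the differences of independent radii are spread out. If in addition the $(d-1)$-st derivative of the generator has regularly or rapidly varying tails, geometric ergodicity is equivalent to absolute regularity together with the absence of perfect tail dependence. Under the same assumptions we bound the mixing times of strongly mixing chains from both sides by an explicit functional of the generator, which identifies all polynomial rates. Finally, the chain of a topologically typical Archimedean copula is mixing, but its strong mixing coefficients equal $1/4$ at every lag.

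## 1 Introduction

Copulas describe the transition structure of stationary Markov chains [10, 13], and inference for the resulting time series models relies on mixing rates [7, 8]. For the Archimedean class the available results are, to our knowledge, bivariate and assume smooth generators. Chen, Wu and Yi [8] proved geometric ergodicity for the Clayton and Gumbel families. Beare [4] extended this to strict generators that vary regularly at both ends and satisfy further regularity conditions. He also showed that perfect tail dependence is an obstruction [3, 4]. Longla and Peligrad [17] related geometric ergodicity to $\rho$-mixing, and Longla [16] gave a sufficient condition for $\rho$-mixing in the non-strict case.

Dietrich and Trutschnig [11] showed that smooth generators are exceptional. A topologically typical Archimedean copula has full support and degenerate discrete component, but is not absolutely continuous. They also proved that the Lebesgue type of the copula is that of its Williamson measure. This raises the question of which properties of that measure determine whether the chain forgets its past, and how quickly it does so.

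The Lebesgue type is not the answer. Let $\eta$ be the radial measure, that is, the image of the Williamson measure under $t\mapsto 1/t$. For every Archimedean copula we prove (Theorem 3.7):

- The chain is strongly mixing if and only if it is mixing in the sense of ergodic theory and $\limsup_{t\to\infty}|\hat\eta(t)|<1$.
- It is absolutely regular if and only if it is mixing in that sense and the vector of successive differences of $d$ independent radii has a non-singular convolution power.

Ergodic-theoretic mixing is automatic under a weak condition on the support of $\eta$. That condition holds whenever the copula has degenerate discrete component or full support. We do not classify the remaining cases.

Under this support condition, Cramér's condition and regular variation of the tails, the speed of mixing is governed by
$$\min(u,1-u)\,\Big|\int_u^{1/2}\Big(\frac{\varphi'(t)}{\varphi(t)}\Big)^2dt\Big|,$$
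where $\varphi$ is the pseudo-inverse of the generator (Theorem 4.4). This expression does not involve the dimension. It yields necessary and sufficient conditions for $\rho$-mixing, for geometric ergodicity and for each polynomial rate. For instance, $\varphi(u)=\exp(u^{-\vartheta})-e$ gives $\beta(n)\asymp n^{-1/(2\vartheta)}$ in every dimension. A typical copula behaves very differently: its chain is mixing but not strongly mixing (Theorem 5.1).

Our starting point is that the chain is the systematic-scan Gibbs sampler of $C$, and hence a product of orthogonal projections (compare [1, 9]). Updates of different coordinates combine to translations by differences of radii. For random walks on the circle, Cramér's condition and non-singularity of convolution powers are the classical criteria. Here the steps are dependent, they are constrained by positivity, and the state space is not compact. We borrow weak Poincaré inequalities from [2, 23], the splitting of a kernel from [21], and Hardy's inequality from [19, 20]. The density estimate in Lemma 4.2 is in the spirit of [22].

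Section 2 fixes notation and introduces the chain. Section 3 characterizes strong mixing and absolute regularity, Section 4 treats rates, and Section 5 contains the Baire category result.

## 2 Notation and preliminaries

### 2.1 General notation and definitions

Throughout, $d\ge2$ and $m=d-1$. Vectors $\mathbf x\in\mathbb R^d$ and $\mathbf z\in\mathbb R^m$ have positive coordinates, and $|\cdot|$ is the sum of the coordinates. We write $\mathbf x_{-i}$ for $\mathbf x$ without its $i$-th coordinate and set $s_i=|\mathbf x_{-i}|$. The letter $K$ denotes a finite constant that may depend on the copula and may change from line to line.

For $\sigma$-fields $\mathcal A,\mathcal B$ let
$$\alpha=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \beta=\mathbb E\sup_{B\in\mathcal B}|\mathbb P(B\mid\mathcal A)-\mathbb P(B)|,$$
and let $\rho$ be the maximal correlation. Then $\alpha\le\beta$ and $4\alpha\le\rho\le1$. The covariance of two $[0,1]$-valued variables, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, is at most $\alpha$ in absolute value [6].

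For a stationary sequence $(U_k)$, the coefficients $\alpha(n),\beta(n),\rho(n)$ refer to $\sigma(U_k,k\le0)$ and $\sigma(U_k,k\ge n)$. The sequence is *strongly mixing*, *absolutely regular* or *$\rho$-mixing* if the respective coefficient tends to $0$. It is *geometrically ergodic* if $\beta(n)$ decays exponentially. The word *mixing* alone always has its ergodic-theoretic meaning. We set $n_\alpha(\varepsilon)=\inf\{n\ge1:\alpha(n)\le\varepsilon\}$ and define $n_\beta$ likewise.

We use three classical results.

*Halperin's theorem* [12]. The powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges.

*Hardy's inequality* [19, 20]. For $M_j>0$ and $y_j\ge0$,
$$\sum_{k=0}^nM_k\Big(\sum_{j=0}^ky_j\Big)^2\le4\max_{k\le n}\Big(\sum_{j=k}^nM_j\sum_{j=0}^k\frac1{M_j}\Big)\sum_{j=0}^nM_jy_j^2 .\tag{1}$$

*Karamata's theorem* [5, §1.5]. Let $f$ be locally bounded and regularly varying at $\infty$ with index $-\kappa$. If $f$ is integrable at $\infty$, then $sf(s)/\int_s^\infty f\to\kappa-1$. If $\kappa\le1$, then $sf(s)/\int_1^sf\to1-\kappa$. In both cases the integral varies regularly with index $1-\kappa$. The substitution $s\mapsto1/s$ gives the versions at $0$.

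### 2.2 Archimedean copulas and their Markov chains

Let $\mathcal C^d_{ar}$ be the class of $d$-dimensional Archimedean copulas with the uniform metric $d_\infty$. Fix $C\in\mathcal C_{ar}^d$ with generator $\psi(s)=\int(1-ts)_+^m\,d\gamma(t)$, Williamson measure $\gamma$ and pseudo-inverse $\varphi$. The radial measure $\eta$ is the image of $\gamma$ under $t\mapsto1/t$, and $b=\sup\operatorname{supp}\eta=\varphi(0)\in(0,\infty]$. The copula is strict if $b=\infty$.

Let $R\sim\eta$, and let $\mathbf X$ be the product of $R$ and an independent vector that is uniform on the unit simplex. Then $(\psi(X_1),\dots,\psi(X_d))\sim C$ and $\mathbb P(X_1>s)=\psi(s)$ [18, Theorem 3.1]. Denote the law of $\mathbf X$ by $\mu$ and put
$$\nu(dr)=m!\,r^{-m}\eta(dr),\qquad p(s)=\nu((s,\infty)),\qquad M(s)=s^mp(s).$$
Then $p=|\psi^{(m)}|$ outside a countable set, $p>0$ on $(0,b)$, and $M(s)\to0$ as $s\to0$ and as $s\to\infty$. For each $i$,
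$$(\mathbf X_{-i},R)\ \text{ has law }\ \mathbf 1_{\{|\mathbf z|<r\}}\,d\mathbf z\,\nu(dr).\tag{2}$$
Thus $\mathbf X_{-i}$ has law $\pi(d\mathbf z)=p(|\mathbf z|)d\mathbf z$. Given $\mathbf X_{-i}$, the radius has law $\nu(\cdot\cap(s_i,\infty))/p(s_i)$.

Let $\Delta(r_0,\dots,r_m)=(r_1-r_0,\dots,r_m-r_{m-1})$, and let $\theta$ be the image of $\eta^{\otimes d}$ under $\Delta$. We consider three conditions, none of which depends on the normalization of $\psi$.

- **(Ac)** For every $a<b$, the set $\operatorname{supp}\eta\cap(a,\infty)$ has a finite accumulation point.
- **(Cr)** $\limsup_{t\to\infty}|\hat\eta(t)|<1$, where $\hat\eta(t)=\int e^{itr}\eta(dr)$.
- **(Sp)** Some convolution power of $\theta$ is not singular with respect to Lebesgue measure on $\mathbb R^m$.

By [11, Theorems 3.6 and 3.12], $C$ has full support if and only if $\gamma$ does. Moreover, each of the absolutely continuous, discrete and singular components of $C$ vanishes if and only if that of $\gamma$ does. Hence (Ac) holds if $C$ has degenerate discrete component or full support.

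Condition (Sp) holds if some convolution power of $\eta$ is non-singular, in particular if $C$ has an absolutely continuous component. Since $\hat\theta(t,0,\dots,0)=|\hat\eta(t)|^2$, the Riemann–Lebesgue lemma shows that (Sp) implies (Cr).

The *chain of $C$* is the stationary Markov chain $(U_k)_{k\in\mathbb Z}$ of order $m$ in which any $d$ consecutive terms have distribution function $C$. It exists because $C$ is exchangeable. Put $X_k=\varphi(U_k)$ and $R_k=X_k+\dots+X_{k+m}\sim\eta$. Then
$$X_{k+d}-X_k=R_{k+1}-R_k.\tag{3}$$
The blocks $\mathbf Y_k=(X_{kd+1},\dots,X_{kd+d})$ and $\mathbf Z_k=(X_{kd+1},\dots,X_{kd+m})$ form first-order chains with invariant laws $\mu$ and $\pi$. The Markov property gives
$$\alpha(nd)\le\alpha(\mathbf Z_0,\mathbf Z_n)\le\alpha(\mathbf Y_0,\mathbf Y_n)\le\alpha(n),$$
and the same inequalities hold for $\beta$ and $\rho$.

Let $E_i$ be conditional expectation given $\mathbf x_{-i}$, acting on $L^2(\mu)$. By exchangeability, $\mathbf Y_1$ arises from $\mathbf Y_0$ by resampling the coordinates $1,\dots,d$ in turn. So $(\mathbf Y_k)$ has transition operator $G=E_1\cdots E_d$. Identify $L^2(\pi)$ with the range of $E_d$. The transition operator $P$ of $(\mathbf Z_k)$ then satisfies $P^n=E_dG^n$ and $P^*=G^*$ on that space. Finally, set
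$$\mathcal E(f)=\sum_{i=1}^d\|f-E_if\|^2 .$$

**Lemma 2.1.** *For $f\in L^2(\mu)$ the following assertions hold.*

1. *$\mathcal E(f)\le d^2(\|f\|^2-\|Gf\|^2)$, and the same is true for $G^*$.*
2. *$\|f-G^nf\|^2\le n\,\mathcal E(f)$.*
3. *The chain is mixing if and only if $\mathcal E$ vanishes only on constants.*

*Proof.* (1) Put $f_0=f$ and $f_j=E_{d+1-j}f_{j-1}$. Then $\sum_j\|f_j-f_{j-1}\|^2=\|f\|^2-\|Gf\|^2$. Also $\|f-E_{d+1-j}f\|\le\|f-f_j\|$. The claim follows from the Cauchy–Schwarz inequality.

(2) Let $\|v_0\|=1$ and $v_j=E_{i_j}v_{j-1}$, where $i_j$ runs cyclically through $1,\dots,d$. Then
$$\langle v_0,f-G^nf\rangle=\sum_{j=1}^{nd}\langle v_{j-1}-v_j,f-E_{i_j}f\rangle\le(n\mathcal E(f))^{1/2},$$
because $\sum_j\|v_{j-1}-v_j\|^2\le1$.

(3) If $\mathcal E(f)=0$, then $f(\mathbf Y_n)=f(\mathbf Y_0)$ almost surely, so mixing forces $f$ to be constant. Conversely, if $\mathcal E$ vanishes only on constants, Halperin's theorem gives $G^nf\to\int f\,d\mu$. Then the $d$-th power of the shift is mixing, and so is the shift. ∎

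## 3 Strong mixing and absolute regularity

We first convert the form $\mathcal E$ into estimates for translations. Given $f\in L^2(\mu)$, fix Borel versions of $E_if$ that do not depend on $x_i$. Regard $g=E_df$ as a function of $\mathbf z$ and define
$$w(r)=\sum_{j=1}^m\int_{|\mathbf z|<r}|E_df-E_jf|^2(\mathbf z,r-|\mathbf z|)\,d\mathbf z .$$
By (2),
$$\int w\,d\nu\le2m\,\mathcal E(f).\tag{4}$$
Below, $\mathbf z\bmod h$ is taken coordinatewise.

**Lemma 3.1.** *Let $0<a\le r<r'\le b$ and $h=r'-r<\infty$. Then*
$$\sum_{j=1}^m\int_{|\mathbf z|<r}|g(\mathbf z+h\mathbf e_j)-g(\mathbf z)|^2d\mathbf z\le2\big(w(r)+w(r')\big),\tag{5}$$
$$\int_{|\mathbf z|<a}|g(\mathbf z)-g(\mathbf z\bmod h)|^2d\mathbf z\le2(1+a/h)^d\big(w(r)+w(r')\big).\tag{6}$$

*Proof.* The points $\mathbf x=(\mathbf z,r-|\mathbf z|)$ and $\mathbf x'=(\mathbf z+h\mathbf e_j,r-|\mathbf z|)$ have sums $r$ and $r'$, and they differ only in coordinate $j$. Hence
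$$g(\mathbf z+h\mathbf e_j)-g(\mathbf z)=(E_df-E_jf)(\mathbf x')-(E_df-E_jf)(\mathbf x),$$
which gives (5).

For (6), join $\mathbf z$ to $\mathbf z\bmod h$ by at most $a/h$ steps of the form $-h\mathbf e_j$. The intermediate points are $\mathbf z-h\mathbf k$, with at most $(1+a/h)^m$ possible integer vectors $\mathbf k$. Apply the Cauchy–Schwarz inequality along the path, sum over $\mathbf k$, and use (5). ∎

**Lemma 3.2.** *Under* (Ac) *the chain is mixing.*

*Proof.* Let $\mathcal E(f)=0$, so that $f=g$ and $w=0$ $\nu$-almost everywhere. Fix $a<b$. By (Ac) there are $a<r<r'$ with $w(r)=w(r')=0$ and $r'-r$ arbitrarily small. By (5), the distributional gradient of $g$ vanishes on $\{|\mathbf z|<a\}$. Hence $f$ is constant, and Lemma 2.1 applies. ∎

The next lemma shows that Cramér's condition gives a Poincaré inequality near the origin. The point of the proof is that the condition survives, with a uniform constant, when only very short translations are allowed.

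**Lemma 3.3.** *Under* (Cr) *there is $\ell\in(0,b/m)$ such that, for all $f\in L^2(\mu)$,*
$$\int_{(0,\ell)^m}|g-\bar g|^2d\mathbf z\le K\mathcal E(f),$$
*where $\bar g$ is the Lebesgue mean of $g$ over $(0,\ell)^m$.*

*Proof.* Choose $J=[r_0,r_1]\subset(0,\infty)$ so large that $\eta_J=\eta(\cdot\mid J)$ still satisfies (Cr), and let $\ell=r_0/d$. Let $\sigma$ be the law of the difference of two independent $\eta_J$-variables. For $u\in L^2(0,\ell)$ put
$$D_h(u)=\int_{y,\,y+h\in(0,\ell)}|u(y+h)-u(y)|^2dy,\qquad D(u)=\int D_h(u)\,\sigma(dh).$$
It suffices to prove $\|u\|^2\le KD(u)$ for $u$ with mean zero. Indeed, variance is subadditive over the coordinates of a product measure, and $\eta_J\le K\nu$. The lemma then follows from (4) and (5).

*Step 1.* Let $\chi_t(r)=e^{itr}$ and $c_0=\liminf_{t\to\infty}\|\chi_t-1\|^2_{L^2(\eta_J)}$. By (Cr), $c_0>0$. Partition $J$ into finitely many intervals of length at most $\delta$, and let $T_\delta$ be conditional expectation given the partition. Let $\sigma_\delta$ be the law of the difference of two $\eta_J$-variables that lie in the same cell and are conditionally independent given that cell. Then $\sigma_\delta$ is carried by $[-\delta,\delta]$, it is bounded by a multiple of $\sigma$, and
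$$\int|e^{ith}-1|^2\sigma_\delta(dh)=2\|\chi_t-T_\delta\chi_t\|^2 .$$
Suppose that $\|\chi_{t_k}-T_\delta\chi_{t_k}\|\to c$ with $t_k\to\infty$. Since $T_\delta$ has finite rank, we may assume that $T_\delta\chi_{t_k}$ converges and that $t_{k+1}-t_k\to\infty$. Then
$$\sqrt{c_0}\le\limsup_k\|\chi_{t_{k+1}}-\chi_{t_k}\|\le2c .$$
Consequently, for every $\delta>0$,
$$\int|e^{ith}-1|^2\sigma_\delta(dh)\ge c_0/4\quad\text{for all sufficiently large }|t|.\tag{7}$$
In particular, $\sigma$ charges $(0,\delta]$ for every $\delta>0$.

*Step 2.* Suppose that the functions $u_k$ have mean zero and norm one, and that $D(u_k)\to0$. We may assume that $u_k$ converges weakly to some $u$, and that $D_h(u_k)\to0$ for $\sigma$-almost every $h$. Then $D_h(u)=0$ for arbitrarily small $h>0$. So $u$ is constant, and hence zero.

Take $\zeta\in C_c^\infty(0,\ell)$ with values in $[0,1]$ and $\zeta=1$ on $[\ell/3,2\ell/3]$. Put $v_k=\zeta u_k$, extended by zero. For small $\delta$ and $|h|\le\delta$,
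$$\|v_k(\cdot+h)-v_k\|^2\le2D_h(u_k)+2\delta^2\|\zeta'\|_\infty^2 .$$
The Fourier transforms $\hat v_k$ tend to $0$ pointwise and boundedly. Integrating against $\sigma_\delta$ and using Plancherel's theorem with (7), we get
$$\frac{c_0}4\limsup_k\|v_k\|^2\le2\delta^2\|\zeta'\|_\infty^2 .$$
Since $\delta$ is arbitrary, $u_k\to0$ in $L^2(\ell/3,2\ell/3)$.

Finally, choose $h\in(0,\ell/3)$ with $D_h(u_k)\to0$. Boundedly many translations by $\pm h$ move every point of $(0,\ell)$ into the middle third. Thus $\|u_k\|\to0$, a contradiction. ∎

For a non-increasing function $B:(0,1)\to[1,\infty)$ consider the weak Poincaré inequality
$$\operatorname{Var}f\le B(\varepsilon)\,\mathcal E(f)+\varepsilon\qquad\text{for all }\varepsilon\in(0,1)\text{ and all }[0,1]\text{-valued }f.\tag{8}$$

**Lemma 3.4.** *If the chain is mixing and* (Cr) *holds, then* (8) *holds for some $B$.*

*Proof.* Otherwise there are $[0,1]$-valued $f_k$ with $\mathcal E(f_k)\to0$ and $\inf_k\operatorname{Var}f_k>0$. Put $u_k=|f_k-\bar g_k|$, with $\bar g_k$ as in Lemma 3.3. Then $0\le u_k\le1$ and $\mathcal E(u_k)\le\mathcal E(f_k)$.

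By Lemma 3.3 and (2), $u_k\to0$ in $L^2$ on the set $\{\mathbf x_{-d}\in(0,\ell)^m,\ |\mathbf x|>m\ell\}$, which has positive measure. Every weak limit point $u$ of $(u_k)$ satisfies $\mathcal E(u)=0$. It is therefore constant, and hence zero. Thus $\operatorname{Var}f_k\le\int u_k\,d\mu\to0$, a contradiction. ∎

We now turn to the role of (Sp).

**Lemma 3.5.** *The law of $(\mathbf Z_0,\mathbf Z_N)$ is singular with respect to $\pi\otimes\pi$ for all $N\ge1$ if and only if* (Sp) *fails.*

*Proof.* By (3), $\mathbf Z_{k+1}=\mathbf Z_k+\Delta(R_{kd+1},\dots,R_{kd+d})$. We call this transition a sweep. Given $\mathbf Z_0$, the radii $R_1,\dots,R_{Nd}$ have a density with respect to $\eta^{\otimes Nd}$. By (2), this density is positive precisely where all the resulting $X_j$ are positive.

In particular, the law of $\mathbf Z_N-\mathbf Z_0$ is absolutely continuous with respect to $\theta^{*N}$. If (Sp) fails, this difference lies almost surely in a fixed Lebesgue null set. That event has $\pi\otimes\pi$-measure zero, which proves one implication.

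Now let $\theta^{*N_0}$ be non-singular and put $N=N_0d$. The measure $\theta^{*N_0}$ is a linear image of $\eta^{\otimes N}$. The image remains non-singular if $\eta$ is restricted to a sufficiently large interval $[r_0,r_1]\subset(0,\infty)$. Partition this interval into cells of length less than $\delta$, where $3Nm\delta<r_0$. There are cells $I_1,\dots,I_N$ such that the image of $\eta|_{I_1}\otimes\dots\otimes\eta|_{I_N}$ is non-singular.

Perform $N$ sweeps, restricting all $d$ radii of the $k$-th sweep to $I_k$. Let $\theta'$ be the image of the corresponding product measure under the total displacement. Each sweep contains a radius in each of the $d$ positions. Hence $\theta'$ has the non-singular measure just found as a convolution factor, and it is itself non-singular.

Start from $\mathbf Z_0\in(N\delta,2N\delta)^m$. Each restricted sweep changes every coordinate by less than $\delta$, so $\mathbf Z_k\in(0,3N\delta)^m$ for $k\le N$. Moreover, $X_{kd+d}=R_{kd+1}-|\mathbf Z_k|>0$. All these choices of radii therefore have positive density. Since $\pi$ is equivalent to Lebesgue measure on $(0,3N\delta)^m$, the law of $(\mathbf Z_0,\mathbf Z_N)$ is not singular. ∎

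**Lemma 3.6.** *If* (8) *holds, then*
$$n_\alpha(\varepsilon)\le K\int_{\varepsilon/K}^1B(u)\frac{du}u\qquad(0<\varepsilon<1).$$
*If* (Sp) *holds as well, then $n_\beta$ satisfies a bound of the same form.*

*Proof.* Let $(v_n)$ be a non-increasing sequence in $[0,1]$ such that
$$v_n\le B(\varepsilon)(v_n-v_{n+1})+\varepsilon\quad\text{for all }n,\varepsilon.\tag{9}$$
Taking $\varepsilon=2^{-j-2}$ shows that the sequence spends at most $3B(2^{-j-2})$ steps in $(2^{-j-1},2^{-j}]$. Hence $v_n\le\varepsilon$ once $n\ge5\int_{\varepsilon/8}^1B(u)\,du/u$.

For $[0,1]$-valued $f$, Lemma 2.1 shows that $\operatorname{Var}G^nf$ and $\operatorname{Var}G^{*n}f$ satisfy (9) with $d^2B$ in place of $B$. The first claim follows from
$$|\operatorname{Cov}(f_1(\mathbf Y_0),f_2(\mathbf Y_{2n}))|^2\le\operatorname{Var}(G^{*n}f_1)\operatorname{Var}(G^nf_2).$$

Assume (Sp). By Lemma 3.5 there are $N$ and a non-zero kernel $Q(\mathbf z,d\mathbf z')=k(\mathbf z,\mathbf z')\pi(d\mathbf z')$ with $0\le k\le1$ and $Q\le P^N$. After deleting some rows of $k$, we may assume that $Q1(\mathbf z)\ge c>0$ unless $k(\mathbf z,\cdot)\equiv0$. Put $L=P^N-Q$. For $0\le f\le1$, both $Lf$ and $Qf$ are non-negative, so
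$$\|f\|^2-\|Lf\|^2\ge\|f\|^2-\|P^Nf\|^2+\|Qf\|^2\ge d^{-2}\mathcal E(f)+\|Qf\|^2 .$$
Also $\|Q1\|\int f\,d\pi\le\|Qf\|+(\operatorname{Var}f)^{1/2}$, whence $\|f\|^2\le K(\operatorname{Var}f+\|Qf\|^2)$. Together with (8), this shows that $\|L^n1\|^2$ satisfies (9) with $KB(\cdot/K)$ in place of $B$. The same argument applies to $\|L^{*n}1\|^2$. This controls $\langle1,L^{2n}1\rangle\le\|L^n1\|\,\|L^{*n}1\|$.

Splitting according to the first use of $Q$ gives
$$P^{2nN}=L^nP^{nN}+\sum_{i<n}L^iQP^{(2n-1-i)N},\qquad 1=L^n1+\sum_{i<n}L^iQ1 .$$
For $j\ge n$ and every Borel set $A$, the covariance inequality yields $|Q(P^j\mathbf 1_A-\pi(A))|\le c^{-1}\alpha(n)\,Q1$. Therefore
$$\sup_A|P^{2nN}(\mathbf z,A)-\pi(A)|\le L^n1(\mathbf z)+\alpha(n)/c .$$
Integration gives $\beta(2nNd)\le\langle1,L^n1\rangle+\alpha(n)/c$, and the second claim follows. ∎

We can now state the main result of this section.

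**Theorem 3.7.** *Let $d\ge2$ and $C\in\mathcal C_{ar}^d$.*

1. *The chain of $C$ is strongly mixing if and only if it is mixing and* (Cr) *holds. If* (Cr) *fails, then $\alpha(n)=1/4$ for all $n$.*
2. *The chain is absolutely regular if and only if it is mixing and* (Sp) *holds. If* (Sp) *fails, then $\beta(n)=1$ for all $n$.*
3. *The chain is mixing under* (Ac)*, in particular if $C$ has degenerate discrete component or full support.*

*Proof.* The third assertion is Lemma 3.2. Sufficiency in the first two follows from Lemmas 3.4 and 3.6, since (Sp) implies (Cr). Strong mixing always implies mixing. If (Sp) fails, Lemma 3.5 gives $\beta(n)\ge\beta(\mathbf Z_0,\mathbf Z_n)=1$.

If (Cr) fails, there are $t_k\to\infty$ and unimodular constants $c_k$ with $e^{it_kR}-c_k\to0$ in probability. By (3), $e^{it_k(X_{nd}-X_0)}\to1$ in probability for every $n$. Since $X_0$ has a density, $e^{it_kX_0}$ is asymptotically uniform on the circle. So the events $\{\cos t_kX_0>0\}$ and $\{\cos t_kX_{nd}>0\}$ have probabilities tending to $1/2$, while the probability of their symmetric difference tends to $0$. Thus $\alpha(nd)=1/4$, and monotonicity of $\alpha$ completes the proof. ∎

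**Example 3.8.** Mixing is not automatic, even for strict copulas satisfying (Sp). Let $\eta$ consist of an absolutely continuous part on $(0,1)$ and atoms at $3,6,9,\dots$. Then, $\mu$-almost everywhere, $\operatorname{dist}(x_1,3\mathbb Z)>1$ if and only if $\operatorname{dist}(s_1,3\mathbb Z)>1$. The indicator $f$ of this event is non-constant and satisfies $\mathcal E(f)=0$.

## 4 Mixing rates

We call $C$ *tail regular* if the following two conditions hold.

- The function $p$ varies regularly at $0$, with index $-\kappa_0$.
- If $C$ is strict, $p$ either varies regularly at $\infty$, with index $-\kappa_\infty$, or satisfies $p(ts)/p(s)\to0$ as $s\to\infty$ for all $t>1$.

In the last case, and for non-strict $C$, we set $\kappa_\infty=\infty$. Since $M$ vanishes at both ends, $0\le\kappa_0\le m\le\kappa_\infty$. An end is *critical* if its value of $\kappa$ equals $m$.

Tail regularity does not require $\psi$ to be smooth. It holds for generators given by finite formulas in powers, exponentials and logarithms, because $sp'(s)/p(s)$ is then monotone near each end by o-minimality [24].

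Let $\lambda_L$ and $\lambda_U$ be the lower and upper tail dependence coefficients of the bivariate margins of $C$. Write $\bar u=\min(u,1-u)$ and define
$$H_0(u)=\bar u\,\Big|\int_u^{1/2}\Big(\frac{\varphi'(t)}{\varphi(t)}\Big)^2dt\Big|,\qquad H(\varepsilon)=1+\sup_{\bar u\ge\varepsilon}H_0(u),$$
with $H(\varepsilon)=1$ for $\varepsilon>1/2$. Under $u=\psi(s)$, the ends $s=0$ and $s=b$ correspond to $u=1$ and $u=0$, and
$$\Big|\frac{\varphi(u)}{\varphi'(u)}\Big|=s|\psi'(s)|,\qquad\Big(\frac{\varphi'(u)}{\varphi(u)}\Big)^2|du|=\frac{ds}{s^2|\psi'(s)|}.\tag{10}$$

**Lemma 4.1.** *Let $C$ be tail regular.*

1. *The end $0$ is critical if and only if $\lambda_U=1$. The end $b$ is critical if and only if $\lambda_L=1$.*
2. *At a critical end, $M$ and $\min(\psi,1-\psi)$ vary slowly, and $M(s)\sim(m-1)!\,s|\psi'(s)|=o(\min(\psi(s),1-\psi(s)))$.*
3. *$H_0$ is bounded near a non-critical end and tends to $\infty$ at a critical end.*

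*Proof.* The functions $|\psi'|$ and $\psi$ are the $(m-1)$-fold and $m$-fold tail integrals of $p$. We apply Karamata's theorem repeatedly.

At $0$, the function $1-\psi$ has index $\iota=\min(m-\kappa_0,1)$, and $s|\psi'(s)|/(1-\psi(s))\to\iota$. Hence $\lambda_U=2-2^\iota$.

If $\kappa_\infty<\infty$, then $\psi$ has index $m-\kappa_\infty$ at $\infty$, and $s|\psi'(s)|/\psi(s)\to\kappa_\infty-m$. Hence $\lambda_L=2^{m-\kappa_\infty}$. If $\kappa_\infty=\infty$, then $\psi(2s)/\psi(s)\to0$ as $s\to b$. In this case $\lambda_L=0$, and convexity gives $s|\psi'(s)|\ge\psi(s)-\psi(2s)\sim\psi(s)$.

At a critical end, the $m-1$ integrations give $|\psi'(s)|\sim s^{m-1}p(s)/(m-1)!$. Finally, by (10), $\bar u\,|\varphi'(u)/\varphi(u)|$ is bounded near a non-critical end and tends to $\infty$ at a critical one. This proves the third assertion. ∎

**Lemma 4.2.** *Let $C$ be tail regular and satisfy* (Ac) *and* (Cr)*. Then* (8) *holds with $B(\varepsilon)=KH(\varepsilon/K)$.*

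*Proof.* Subtract from $f$ the constant $\bar g$ of Lemma 3.3, so that $|f|\le1$ and $\bar g=0$. Write $\mathcal E=\mathcal E(f)$. We estimate $\int f^2d\mu$ on a central region and at the two ends.

*Step 1: the central region.* Fix $a<b$. By (Ac) there are two disjoint compact intervals in $(a,\infty)$, both of positive $\nu$-measure, whose union has diameter less than $\ell$. By (4) we can choose $r<r'$, one in each interval, with $w(r)+w(r')\le K\mathcal E$. The step $h=r'-r$ is less than $\ell$ and is bounded below independently of $f$. Inequality (6) and Lemma 3.3 give
$$\int_{|\mathbf z|\le a}g^2d\mathbf z\le K_a\mathcal E.\tag{11}$$

By symmetry, the same holds for $E_if-c_i$ with suitable constants $c_i$, where $c_d=0$. For $0<a'<a$, (2) then shows that
$$\int_{s_i\le a,\ |\mathbf x|\ge a'}(f-c_i)^2d\mu\le K_{a',a}\mathcal E .$$
For suitable $a'$ and $a$, all these domains contain the set $\{a'\le|\mathbf x|\le a\}$, and this set has positive measure. Hence $c_i^2\le K\mathcal E$. We conclude that, for all $0<a'<a<b$,
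$$\int_{|\mathbf x|\ge a',\ \min_is_i\le a}f^2d\mu\le K_{a',a}\mathcal E.\tag{12}$$
It remains to treat $\{|\mathbf x|<a'\}$ for some small $a'$, and $\{\min_is_i>a\}$ for some $a$ close to $b$.

*Step 2: a non-critical end.* By (2), the conditional mean of $x_i/|\mathbf x|$ given $\mathbf x_{-i}$ is $q(s_i)$, where
$$q(s)=\int_0^1\frac{p(s/(1-v))}{p(s)}\,dv .$$
By dominated convergence, $q$ tends to $1/(1+\kappa_0)$ at $0$ and to $1/(1+\kappa_\infty)$ at $b$. At a non-critical end this limit differs from $1/d$. So there are $\delta>0$ and an interval $I=(0,a')$ or $I=(a,b)$ on which $q-1/d$ has constant sign and absolute value at least $\delta$.

Put $\xi_i=\mathbf 1_I(s_i)\,(q(s_i)-x_i/|\mathbf x|)$. Since $E_i\xi_i=0$ and $|\xi_i|\le\mathbf 1_I(s_i)$,
$$\Big|\int f^2\xi_i\,d\mu\Big|=\Big|\int\big(f^2-(E_if)^2\big)\xi_i\,d\mu\Big|\le2\sqrt{\mathcal E}\,\|f\mathbf 1_I(s_i)\| .$$
Let $T$ be the set where all $s_i$ lie in $I$, and let $T'$ be the set where some but not all of them do. Because $\sum_ix_i/|\mathbf x|=1$, the sum $\sum_i\xi_i$ has constant sign on $T$ and absolute value at least $d\delta$ there. Thus
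$$\delta\int_Tf^2d\mu\le\int_{T'}f^2d\mu+2\sqrt{\mathcal E}\Big(\int_{T\cup T'}f^2d\mu\Big)^{1/2}.$$
The set $T'$ lies in the domain of (12). Therefore $\int_Tf^2d\mu\le K\mathcal E$, and $T$ contains the end region in question.

*Step 3: a critical end.* Since $\|f-g\|^2\le\mathcal E$, it suffices to bound $\int g^2d\pi$ over all $\mathbf z$ with $|\mathbf z|$ near the end. Put $t_k=6^k$, $M_k=M(t_k)$ and $A=18m$. We use the integers $k$ that run from a fixed $k_0$, sufficiently close to the end, towards that end.

The intervals $J_k=[At_k,(A+1)t_k]$ and $J_k'=[(A+2)t_k,(A+3)t_k]$ are pairwise disjoint. By regular variation, each has $\nu$-measure at least $p(t_k)/K$. Let $\mathcal E_k=\int_{J_k\cup J_k'}w\,d\nu$, so that $\sum_k\mathcal E_k\le2m\mathcal E$. Choose $r_k\in J_k$ and $r_k'\in J_k'$ with $w(r_k)+w(r_k')\le K\mathcal E_k/p(t_k)$. The steps $h_k=r_k'-r_k\in[t_k,3t_k]$ satisfy $2h_k\le h_{k+1}\le At_k/m$. Hence (6) gives
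$$\int_{(0,h_{k+1})^m}|g(\mathbf z)-g(\mathbf z\bmod h_k)|^2d\mathbf z\le K\mathcal E_k/p(t_k).\tag{13}$$

For $l<k$, let $\mathbf V_k$ be uniform on $(0,h_k)^m$, and put $\mathbf V_j=\mathbf V_{j+1}\bmod h_j$ for $j=k-1,\dots,l$. The coordinates of $\mathbf V_j$ are independent, with common density
$$v_j(y)=\sum_{n\ge0}v_{j+1}(y+nh_j),\qquad0<y<h_j .$$
By induction, $v_j$ is non-increasing and $\sup v_j\le\sup v_{j+1}+1/h_j\le2/h_j$. Since $v_j$ integrates to one, it follows that $v_j\ge1/(2h_j)$ on $(0,h_j/4)$. These bounds do not depend on the number of steps. By (13),
$$\|g(\mathbf V_{j+1})-g(\mathbf V_j)\|_{L^2}\le K(\mathcal E_j/M_j)^{1/2}.$$

Let $N_k^2=t_k^{-m}\int_{|\mathbf z|<t_k/4}g^2d\mathbf z$. At the end $\infty$, run the construction from $k$ down to $k_0$. At the end $0$, run it from $k_0$ down to $k$. In both cases the density bounds give $N_k\le K\|g(\mathbf V_k)\|_{L^2}$, and (11) gives $\|g(\mathbf V_{k_0})\|_{L^2}\le K\sqrt{\mathcal E}$. Therefore
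$$N_k\le K\Big(\sqrt{\mathcal E}+\sum_{j\text{ from }k_0\text{ to }k}(\mathcal E_j/M_j)^{1/2}\Big).\tag{14}$$

The shell $\{t_{k-1}/4\le|\mathbf z|<t_k/4\}$ has $\pi$-measure at most $KM_k$. It contributes at most $KM_kN_k^2$ to $\int g^2d\pi$. With $u_k=\psi(t_k)$, Lemma 4.1 and (10) yield
$$\sum_{j\text{ from }k\text{ to the end}}M_j\le K\bar u_k,\qquad\sum_{j\text{ from }k_0\text{ to }k}\frac1{M_j}\le K\Big(1+\frac{H_0(u_k)}{\bar u_k}\Big).$$
Let $k^*$ be the first index with $\bar u_{k^*}\le\varepsilon$. By slow variation, $\bar u_{k^*}\ge\varepsilon/K$. By (14) and Hardy's inequality (1), the shells up to $k^*$ contribute at most $KH(\varepsilon/K)\mathcal E$. The remaining shells contribute at most $K\varepsilon$, since $|g|\le1$.

The three steps give $\operatorname{Var}f\le KH(\varepsilon/K)\mathcal E+K\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

The next lemma supplies the lower bounds.

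**Lemma 4.3.** *Let $C$ be tail regular with a critical end.*

1. *For $u$ near that end, $\alpha(n)\ge\bar u/K$ whenever $n\le H_0(u)/K$.*
2. *The coefficients $\alpha(n)$ do not decay exponentially.*

*Proof.* Let $S=|\mathbf X_{-d}|$. By (2), the pair $(S,R)$ has law $\mathbf 1_{\{s<r\}}s^{m-1}ds\,\nu(dr)/(m-1)!$. Lemma 4.1 therefore gives $\mathbb P(S>s)\sim\psi(s)$ at a critical end $\infty$. At a critical end $0$ it gives $\mathbb P(S\le s)\sim1-\psi(s)$ and $\mathbb P(R\le s)=\mathbb P(S\le s)-M(s)/m!\sim1-\psi(s)$.

(1) Fix $r_0$ near the end, let $r^*=\varphi(u)$ lie beyond $r_0$, and put
$$\mathcal R(r)=\Big|\int_{r_0}^r\frac{ds}{sM(s)}\Big| .$$
By (10), $\mathcal R(r^*)\asymp H_0(u)/\bar u$ as $u$ approaches the end. Let $F=\mathcal R/\mathcal R(r^*)$ between $r_0$ and $r^*$, and extend $F$ continuously by the constants $0$ and $1$. Put $f(\mathbf x)=F(|\mathbf x|)$. Then $\operatorname{Var}f\ge\mu(f=0)\,\mu(f=1)\ge\bar u/K$.

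By the Cauchy–Schwarz inequality, $(F(R)-F(S))^2\le\log(R/S)\int_S^RtF'(t)^2dt$. For $t$ near the end, Karamata's theorem gives
$$\mathbb E\big[\log(R/S);\,S<t<R\big]=\frac{t^m}{m!}\Big(\frac{p(t)}m+\int_t^\infty p(r)\frac{dr}r\Big)\le KM(t).$$
Hence
$$\mathcal E(f)\le d\,\mathbb E(F(R)-F(S))^2\le K\int tF'(t)^2M(t)\,dt=K/\mathcal R(r^*).$$
For $n\le H_0(u)/K$ we thus have $n\mathcal E(f)\le\frac14\operatorname{Var}f$. Lemma 2.1(2) now yields
$$\alpha(n)\ge\operatorname{Cov}(f(\mathbf Y_0),f(\mathbf Y_n))\ge\operatorname{Var}f-(n\mathcal E(f)\operatorname{Var}f)^{1/2}\ge\tfrac12\operatorname{Var}f .$$

(2) We treat the end $\infty$. For the end $0$, replace $S_k$ by $1/S_k$ in the events and the tail function below. Put $S_k=X_{k-m+1}+\dots+X_k$, so that $X_{k+1}\le S_{k+1}\le S_k+X_{k+1}$. The conditional probability of $X_{k+1}>yS_k$ given the past is $p((1+y)S_k)/p(S_k)$. It tends to $(1+y)^{-m}$ as $S_k$ approaches the end.

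Given $\delta>0$, we can therefore choose $\Lambda>1$ with the following property. Whenever $S_k$ is close to the end, $S_{k+1}/S_k\in[1/\Lambda,\Lambda]$ with conditional probability at least $e^{-\delta}$.

The function $T(s)=\mathbb P(S_0>s)$ is continuous and slowly varying. Choose $y_n$ with $T(y_n)=e^{-\delta n}/2$, and put $A_n=\{S_0>\Lambda^ny_n\}$ and $B_n=\{S_n>y_n\}$. For large $n$ we have $\mathbb P(B_n\mid A_n)\ge e^{-\delta n}$ and $\mathbb P(A_n)\ge e^{-\delta n}T(y_n)$. Thus
$$\alpha(n-m+1)\ge\mathbb P(A_n)\big(\mathbb P(B_n\mid A_n)-\mathbb P(B_n)\big)\ge e^{-3\delta n}/4 .$$
Since $\delta$ is arbitrary, the claim follows. ∎

**Theorem 4.4.** *Let $C\in\mathcal C_{ar}^d$ be tail regular and satisfy* (Ac) *and* (Cr)*. Then there is a constant $K$ such that*
$$\frac1K\,H(K\varepsilon)\le n_\alpha(\varepsilon)\le K\int_{\varepsilon/K}^1H(u)\frac{du}u\qquad(0<\varepsilon<1).$$
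*If* (Sp) *holds, bounds of the same form hold for $n_\beta$.*

*Proof.* The upper bounds follow from Lemmas 4.2 and 3.6. The lower bound for $n_\alpha$ follows from Lemma 4.3(1), since $H_0$ is bounded away from the critical ends and $n_\alpha\ge1$. Finally, $n_\beta\ge n_\alpha$. ∎

Apart from the constants, the two bounds differ by at most a factor of order $\log(1/\varepsilon)$. They have the same order when $H$ grows like a power of $1/\varepsilon$.

**Corollary 4.5.** *Let $C\in\mathcal C^d_{ar}$ be tail regular and satisfy* (Ac)*.*

1. *The following conditions are equivalent:*
   - *(a)* (Cr) *holds and $\lambda_L,\lambda_U<1$;*
   - *(b) $\operatorname{Var}f\le K\mathcal E(f)$ for all $f\in L^2(\mu)$;*
   - *(c) the chain is $\rho$-mixing;*
   - *(d) $\alpha(n)$ decays exponentially.*
2. *The chain is geometrically ergodic if and only if* (Sp) *holds and $\lambda_L,\lambda_U<1$.*
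3. *Assume* (Cr) *and let $\tau>0$. Then $\alpha(n)=O(n^{-\tau})$ if and only if $H(\varepsilon)=O(\varepsilon^{-1/\tau})$. If $H(\varepsilon)\asymp\varepsilon^{-1/\tau}$, then $\alpha(n)\asymp n^{-\tau}$. Under* (Sp) *the same statements hold for $\beta(n)$.*

*Proof.* Under (a), $H$ is bounded by Lemma 4.1. Letting $\varepsilon\to0$ in Lemma 4.2 gives (b) for bounded functions, and then for all $f$ by density. By Lemma 2.1(1), (b) makes $G$ a strict contraction on the functions of mean zero, which gives (c). The quantity $\rho(\mathbf Y_0,\mathbf Y_n)$ is the norm of $G^n$ on that space and is therefore submultiplicative, so (c) implies (d). Theorem 3.7 and Lemma 4.3(2) show that (d) implies (a).

In the second assertion, sufficiency follows from Theorem 4.4 with bounded $H$. Necessity follows from Theorem 3.7 and the first assertion. The third assertion is immediate from Theorem 4.4. ∎

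In particular, the Clayton, Gumbel and Frank copulas with positive dependence generate geometrically ergodic chains of every order.

**Example 4.6.** For $\vartheta>0$, the generator $\psi(s)=(\log(e+s))^{-1/\vartheta}$ is completely monotone. It defines an absolutely continuous, tail regular copula in every dimension, with $\varphi(u)=\exp(u^{-\vartheta})-e$. The end $0$ is non-critical, and $|\varphi'(u)/\varphi(u)|\sim\vartheta u^{-\vartheta-1}$ as $u\to0$. Thus $H(\varepsilon)\asymp\varepsilon^{-2\vartheta}$ and
$$\alpha(n)\asymp\beta(n)\asymp n^{-1/(2\vartheta)}\qquad\text{for every }d\ge2 .$$
The coefficients are summable exactly when $\vartheta<1/2$.

**Example 4.7.** Let $\epsilon_k$ be independent and uniform on $\{0,1\}$. The following three radial measures are singular, have no atoms, and have compact support in $(0,\infty)$. Their copulas are therefore purely singular, satisfy (Ac), and are tail regular with $\lambda_L=\lambda_U=0$.

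(a) Let $R=1+\sum_{k\ge2}\epsilon_k/k!$. Then $\hat\eta(2\pi n!)\to1$. The chain is mixing, but $\alpha(n)=1/4$ for all $n$.

(b) Let $R=1+2\sum_{k\ge1}\epsilon_k3^{-k}$. Then $|\hat\eta(t)|=\prod_{k\ge1}|\cos(t3^{-k})|\le\cos(\pi/6)$ for $t\ge\pi/2$, so (Cr) holds. The first marginal of $\theta^{*N}$ is an infinite convolution of discrete laws, and hence of pure type [14]. Its Fourier transform $|\hat\eta|^{2N}$ is a positive constant along $t=3^n\pi$. So this marginal is singular and (Sp) fails. The chain is exponentially $\rho$-mixing, but $\beta(n)=1$ for all $n$.

(c) Let $\eta=(\eta_1+\eta_2)/2$, where $\eta_j$ is the law of $1+j\sum_{k\ge1}\epsilon_k4^{-k}$. Then $\eta_1*\eta_2$ is uniform on $[2,3]$, so (Sp) holds. The chain is geometrically ergodic.

## 5 Baire category results

A property is *typical* if the copulas having it form a co-meager subset of $(\mathcal C_{ar}^d,d_\infty)$. Among the three behaviors in Example 4.7, the typical one is the first.

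**Theorem 5.1.** *Let $d\ge2$. The chain of a typical $C\in\mathcal C_{ar}^d$ is mixing and satisfies*
$$\alpha(n)=\tfrac14,\qquad\beta(n)=\rho(n)=1\qquad\text{for every }n\ge1 .$$

*Proof.* The map sending a normalized Williamson measure to its copula is a homeomorphism for the weak topology [11, Lemma 2.1]. The finitely supported measures are dense [15]. For $k\ge1$ let
$$\mathcal O_k=\{\gamma:|\hat\eta(t)|>1-1/k\ \text{ for some }t>k\}.$$
For fixed $t$, the value $\hat\eta(t)=\int e^{it/y}d\gamma(y)$ depends continuously on $\gamma$, since no Williamson measure charges $0$. Hence $\mathcal O_k$ is open. By Dirichlet's theorem on simultaneous approximation, it contains every finitely supported measure, so it is dense.

On the co-meager set $\bigcap_k\mathcal O_k$, condition (Cr) fails, and hence so does (Sp). A typical copula also has full support [11, Theorem 6.4]. Theorem 3.7 and the inequality $4\alpha\le\rho$ complete the proof. ∎

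For $d=2$, the pair $(U_0,U_n)$ has copula $C^{*n}$, the $n$-fold Markov product of $C$ [10]. In this case $\beta(n)$ is the total variation distance between the mass distribution of $C^{*n}$ and Lebesgue measure. Theorem 5.1 therefore has the following consequence.

**Corollary 5.2.** *For a typical bivariate Archimedean copula $C$, the iterates $C^{*n}$ converge uniformly to the independence copula. Nevertheless, every $C^{*n}$ is singular with respect to Lebesgue measure and has maximal correlation one.*
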